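# When Diffusion Models Cannot Only Memorize: The Price of Removing Virtual Points from Shallow Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum-norm shallow ReLU denoiser, trained on the origin and $n$ orthonormal points, also stores all $2^n$ sums of these points. Such *virtual points* have been attributed to norm minimization. We ask how large a shallow denoiser must be to fit the same data without them. For noise radius $\rho\le 1/32$, we prove that the least width and the least representation cost are both $\Theta(n+\rho^4n^2)$, although fitting the data takes only $\Theta(n)$. Thus, at a fixed noise level, every interpolating network of subquadratic size has spurious attractors, however it was trained. We also determine the tradeoff below this threshold. The fewest attractors attainable is $n^{\Theta(1+\min\{\rho\sqrt n,\;\rho^4n^2/K\})}$ at width $K\ge100n$, and $n^{\Theta(1+\rho^2n/\sqrt R)}$ at cost $R\ge100n$. A second hidden layer removes all spurious attractors at linear size. The lower bounds extend to obtuse and random data, and a version holds for approximate fitting under Gaussian noise.

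## 1. Introduction

A diffusion model generates samples by following the vector field of a trained denoiser (Song et al., 2021). Training constrains this field only near the data, so a denoiser that stores every training point may store other points too. Zeno et al. (2025) gave an explicit example. For orthogonal data, the shallow ReLU denoiser of minimal $\ell^2$ norm has a stable stationary point at every sum of training points. They called these sums virtual points, and related them to the way large models assemble images from memorized pieces.

Their analysis concerns one interpolating network, given by a closed formula. It leaves open whether a somewhat larger network could avoid virtual points. We therefore ask: *what does it cost to store the training points and nothing else?*

The answer comes from the way neurons are shared between training points. A neuron with a unit weight vector can respond strongly to only $\rho^{-2}$ orthonormal points. If no neuron responds strongly to both $x_i$ and $x_j$, then fitting these two points and the origin forces the network to fit $x_i+x_j$. Removing all virtual points therefore requires covering all pairs by neurons.

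**Our Contributions.** We study all shallow ReLU denoisers that interpolate the data in the low-noise regime.

- **Lower bounds:** We prove that limited width or limited cost forces many sums of training points to be attractors, or to lie next to one. This covers orthogonal data, obtuse simplices, and random data with $n\gg d$.
- **Matching constructions:** For orthonormal data, we determine up to absolute constants the size needed to remove all spurious attractors, and the logarithm of the least number of attractors at smaller sizes. We also obtain a separation between one and two hidden layers.
- **Gaussian noise:** We show that the quadratic barrier persists for the mean output of a network with small Gaussian denoising loss.

## 2. Setup and Review of Previous Results

The training points are $x_0=0$ and $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge2$. For $I\subseteq[n]$ we write $x_I=\sum_{i\in I}x_i$. A denoiser of **width** $K$ is a function

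$$h(y)=\sum_{q=1}^K a_q[w_q^\top y-b_q]_+ +Vy+v_0. \tag{1}$$

Its **representation cost** $R(h)$ is the infimum of $\frac12\sum_q(\|a_q\|^2+\|w_q\|^2)$ over all such representations. Equivalently, it is the infimum of $\sum_q\|a_q\|\|w_q\|$. Balls $B(x,\rho)$ are open, and $c,C$ and all implied constants are absolute.

**Definition 2.1.** A denoiser is a **$\rho$-interpolator** if $h=x_i$ on $B(x_i,\rho)$ for $i=0,\dots,n$.

For orthonormal $x_1,\dots,x_n$ and $\rho<1/2$, Zeno et al. (2023; 2025) showed that

$$h^*_\rho(y)=\frac1{1-2\rho}\sum_{i=1}^n\big([x_i^\top y-\rho]_+-[x_i^\top y-1+\rho]_+\big)x_i$$

is a $\rho$-interpolator of minimal cost. Its width is $2n$ and its cost is $2n/(1-2\rho)$. In place of this formula we use an elementary description of all interpolators (proved in Appendix A.1).

**Lemma 2.2.** By rescaling, flipping and merging its neurons, any $\rho$-interpolator can be written as $h(y)=\sum_q a_q[w_q^\top y-b_q]_+$ with $\sum_q\|a_q\|=R(h)$ and

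$$\|w_q\|=1,\qquad b_q\ge\rho,\qquad |w_q^\top x_i-b_q|\ge\rho\quad\text{for all }q,i. \tag{2}$$

Moreover, the active sets $A_i=\{q:w_q^\top x_i>b_q\}$ satisfy

$$\sum_{q\in A_i}a_q(w_q^\top y-b_q)=x_i\qquad\text{for all }y\in\mathbb R^d. \tag{3}$$

## 3. The Two Flows and Their Attractors

After rescaling time, the **score flow** of $h$ is

$$\frac{dy}{dr}=h(y)-y. \tag{4}$$

The **probability flow** is the same equation with $r=-\log\sigma_t$ and with a denoiser $h_t$ that depends on the noise level $\sigma_t$ (Zeno et al., 2025).

An **attractor** is an asymptotically stable stationary point of (4). If $h=x$ near $x$, then $x$ is an attractor, so every training point is an attractor of every interpolator. We call other attractors **spurious**. Zeno et al. (2025) proved that the stable stationary points of $h^*_\rho$ are exactly the $2^n$ points $x_I$.

We will also use the following criterion.

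**Lemma 3.1.** Suppose that on a closed ball $\overline B(x,s)$ the map $h$ is $\frac12$-Lipschitz and satisfies $\|h-x\|\le s/2$. Then the ball contains an attractor whose basin includes the ball.

*Proof.* The map $h$ is a contraction of the ball, so it has a fixed point $y^*$ there. The field $h(y)-y$ points strictly inward on the boundary. Inside the ball, $\frac{d}{dr}\|y-y^*\|^2\le-\|y-y^*\|^2$. ∎

## 4. The Virtual Points of Arbitrary Interpolators

The simplest case already shows the mechanism.

**Proposition 4.1.** Suppose that $x_1,\dots,x_n$ are orthonormal and that $h$ is a $\rho$-interpolator of width $K$. Then, for all but at most $K/(2\rho^4)$ pairs $\{i,j\}$, we have $h=x_i+x_j$ in a neighborhood of $x_i+x_j$.

*Proof.* Write $h$ as in Lemma 2.2. For each neuron, at most $\rho^{-2}$ indices satisfy $|w_q^\top x_i|\ge\rho$. Discard all pairs of such indices. This removes at most $K/(2\rho^4)$ pairs in total.

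Take a remaining pair and any neuron, and suppose by symmetry that $|w_q^\top x_j|<\rho$. By (2), this neuron is inactive at $x_j$, and it has the same state near $x_i+x_j$ as at $x_i$. Hence the active set near $x_i+x_j$ is the disjoint union of $A_i$ and $A_j$. Adding the identities (3) for $i$ and $j$ proves the claim. ∎

### 4.1. Longer Sums and General Datasets

In a long sum, many weak responses can add up and switch a neuron. To control this effect we need only one property of the data.

**Definition 4.2.** The data are **$(\Lambda,\mu)$-spread** if, for every unit vector $w$ and every positive $\tau\ge\mu$,

$$\#\{i\in[n]:|w^\top x_i|>\tau\}\le\Lambda/\tau^2 .$$

Appendix A.2 verifies the following examples.

- Orthonormal data are $(1,0)$-spread.
- Obtuse data, meaning $x_i^\top x_j\le0$ for $i\ne j$, are $(2\max_i\|x_i\|^2,0)$-spread.
- Any $n\ge3$ independent $\mathcal N(0,I/d)$ points are $(4,6\sqrt{\log n/d})$-spread with probability at least $1-1/(n-1)$.

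In this subsection the data are $(\Lambda,\mu)$-spread with $\Lambda\ge\rho^2$. We set

$$\nu=\rho^2n/\Lambda,$$

and read $\rho/\mu$ as $\infty$ when $\mu=0$. Limited width forces exact virtual points (Appendix A.4).

**Theorem 4.3.** Let $w_1,\dots,w_K$ be unit vectors, and let $k$ be an integer with

$$2\le k\le c\min\{\sqrt\nu,\ \rho/\mu,\ \nu^2/K\}.$$

Then at least $4^{-k}\binom nk$ sets $I$ of size $k$ have the following property. Every $\rho$-interpolator whose first-layer weights are multiples of $w_1,\dots,w_K$ equals $x_I$ on $B(x_I,\rho/2)$.

These sets do not depend on the biases or the output weights, so the theorem also applies to the probability flow. Suppose that the denoisers $h_t$, $t_0\le t\le T$, interpolate with radii at least $\rho$ and use $K$ first-layer directions in total. If $I$ is one of these sets and $y_T\in B(x_I,\rho/2)$, then

$$y_t=x_I+\frac{\sigma_t}{\sigma_T}(y_T-x_I).$$

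A final denoising step at time $t_0$ outputs exactly $x_I$.

Limited cost forces approximate virtual points, at any width (Appendix A.5).

**Theorem 4.4.** Let $h$ be a $\rho$-interpolator, let $2\le k\le c\min\{\sqrt\nu,\rho/\mu\}$, and let $0<\delta\le\frac14$. For all but a fraction

$$\frac{C\,R(h)\,k^2}{\delta\,\nu^2}$$

of the sets $I$ of size $k$, the score flow has an attractor within distance $\delta\rho$ of $x_I$, whose basin contains $B(x_I,\rho/2)$.

For random data and fixed $\rho$, both theorems allow $n$ to be exponential in $d$. They use only the constraints at $x_0,\dots,x_n$. By translation, they therefore apply to any larger dataset that contains a point and $n$ others whose offsets from it are spread.

### 4.2. The Price of Removing Virtual Points

For orthonormal data these lower bounds are sharp. We first find the size at which all spurious attractors can be removed (Appendix B.3).

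**Theorem 4.5.** Suppose that $x_1,\dots,x_n$ are orthonormal and that $0<\rho\le1/32$. Then:

- Every $\rho$-interpolator without spurious attractors has width and cost at least $c(n+\rho^4n^2)$.
- Some $\rho$-interpolator with width and cost at most $C(n+\rho^4n^2)$ has no spurious attractors. Its score flow converges to a training point from almost every initialization.
- With two hidden ReLU layers, the same interpolation and convergence properties are attained with $O(n)$ neurons and $O(n)$ total squared weight.

A $\rho$-interpolator also interpolates at every smaller radius. If either network above is used at all lower noise levels, its probability flow likewise ends at a training point from almost every initialization.

Next we count the attractors that survive at intermediate sizes. Let $M_{\rm width}(K)$ be the least number of attractors of a $\rho$-interpolator of width at most $K$. Define $M_{\rm cost}(R)$ in the same way for cost at most $R$. The following is proved in Appendix B.4.

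**Theorem 4.6.** Under the assumptions of Theorem 4.5, for all $K,R\ge100n$,

$$\log M_{\rm width}(K)=\Theta\!\left(\Big(1+\min\Big\{\rho\sqrt n,\ \frac{\rho^4n^2}{K}\Big\}\Big)\log n\right),$$

$$\log M_{\rm cost}(R)=\Theta\!\left(\Big(1+\frac{\rho^2n}{\sqrt R}\Big)\log n\right).$$

For fixed $\rho$, the width law has three regimes. A constant-factor increase over the width of $h^*_\rho$ reduces the count from $2^n$ to $n^{\Theta(\sqrt n)}$. Further width does not change the order of this exponent until $K\asymp n^{3/2}$. The exponent then falls like $n^2/K$, and the last spurious attractors can be removed at $K\asymp n^2$. The cost law has no such plateau, because many neurons with small weights can act together.

## 5. Approximate Fitting Under Gaussian Noise

We now drop exact interpolation, so that ReLU boundaries may cross the noisy clusters. For $\xi\sim\mathcal N(0,I)$, define the mean output and the training errors by

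$$\bar h(y)=\mathbb E\,h(y+\sigma\xi),\qquad \varepsilon_i^2=\mathbb E\|h(x_i+\sigma\xi)-x_i\|^2,\qquad \varepsilon=\varepsilon_0+\frac1n\sum_{i=1}^n\varepsilon_i .$$

**Theorem 5.1.** Suppose that $x_1,\dots,x_n$ are orthonormal, $\sigma\ge n^{-1/2}$, and $0<\delta\le\frac12$. Let $h$ be any network of the form (1). For all but a fraction

$$\frac C\delta\left(\frac\varepsilon\sigma+\frac{R(h)}{\sigma^4n^2}\right)$$

of the pairs $\{i,j\}$, we have $\|\bar h-x_i-x_j\|\le\delta\sigma$ on $B(x_i+x_j,\sigma)$, and the score flow of $\bar h$ has an attractor within distance $\delta\sigma$ of $x_i+x_j$.

The proof is in Appendix C. There we also show that the cost scale $\sigma^4n^2$ is sharp up to a factor $O(\log^2n)$ when $n^{-1/4}\le\sigma\le c/\sqrt{\log n}$.

## 6. Related Work

**Memorization and Spurious States.** Mixtures of stored patterns are classical in Hopfield networks (Amit et al., 1985). Bruck and Roychowdhury (1990) showed that the outer-product rule can create exponentially many spurious states even for orthogonal patterns. Radhakrishnan et al. (2020) studied training points as attractors of autoencoders, and Pham et al. (2025) identified spurious states in diffusion models. The closest work is that of Zeno et al. (2025), whose setting we use. These results describe particular learning rules or trained models. Our lower bounds hold for every network that fits the data within a size budget.

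**Architecture and Network Size.** Kamb and Ganguli (2025) and Levine and Weiss (2026) trace novel samples to restrictions on the denoiser, such as locality or a bottleneck. Buchanan et al. (2025) and Ye et al. (2025) relate memorization to the capacity needed to fit the empirical score. Our networks already fit the training data perfectly. The additional quadratic cost comes from controlling them away from the data.

**Combinatorial Bounds for ReLU Networks.** Safran et al. (2024) and Safran (2026) prove width lower bounds for the maximum function. They build a graph from the first-layer weights and apply the theorems of Mantel and Turán. Proposition 4.1 shares the idea of finding coordinates that no neuron couples. Here no global target function is prescribed, and the coupling is limited by the noise margin. The proof of Theorem 4.3 uses the standard deletion method (Alon and Spencer, 2016). Our constructions borrow the shared inhibitory variable of winner-take-all circuits (Amari and Arbib, 1977).

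## 7. Discussion

**Conclusions.** Virtual points have two causes. The full set of $2^n$ attractors reflects norm minimization, and most of it can be removed at constant-factor expense. Short sums reflect the use of a single hidden layer. When $\rho\gg n^{-1/4}$, removing them takes superlinear width and cost, while a second hidden layer removes them at linear size.

**Limitations.** We count attractors and exhibit balls in their basins, but do not bound the probability of reaching them from a Gaussian seed. Our constants are not optimized, and the bounds are vacuous at the sizes simulated by Zeno et al. (2025). They therefore do not conflict with that paper's observation that training without weight decay produced no virtual samples. The central training point $x_0$, inherited from their setting, is essential: if it is replaced by another orthonormal vector, linear size suffices (Appendix B.5). Finally, Theorem 5.1 concerns the mean output and requires a total training error below the per-coordinate noise level.

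## References

- Alon, N. and Spencer, J. *The Probabilistic Method*, 4th ed. Wiley, 2016.
- Amari, S. and Arbib, M. Competition and cooperation in neural nets. In *Systems Neuroscience*, 1977.
- Amit, D., Gutfreund, H., and Sompolinsky, H. Spin-glass models of neural networks. *Phys. Rev. A*, 32, 1985.
- Bruck, J. and Roychowdhury, V. On the number of spurious memories in the Hopfield model. *IEEE Trans. Inf. Theory*, 36, 1990.
- Buchanan, S., Pai, D., Ma, Y., and De Bortoli, V. On the edge of memorization in diffusion models. 2025.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- Kamb, M. and Ganguli, S. An analytic theory of creativity in convolutional diffusion models. *ICML*, 2025.
- Levine, I. and Weiss, Y. Diffusion models, denoiser architecture and creativity. arXiv:2605.16415, 2026.
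- Pham, B., Raya, G., Negri, M., Zaki, M., Ambrogioni, L., and Krotov, D. Memorization to generalization: Emergence of diffusion models from associative memory. arXiv:2505.21777, 2025.
- Radhakrishnan, A., Belkin, M., and Uhler, C. Overparameterized neural networks implement associative memory. *PNAS*, 117, 2020.
- Safran, I. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.
- Safran, I., Reichman, D., and Valiant, P. How many neurons does it take to approximate the maximum? *SODA*, 2024.
- Song, Y., Sohl-Dickstein, J., Kingma, D., Kumar, A., Ermon, S., and Poole, B. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- Ye, Z., Zhu, Q., Tao, M., and Chen, M. Provable separations between memorization and generalization in diffusion models. arXiv:2511.03202, 2025.
- Zeno, C., Ongie, G., Blumenfeld, Y., Weinberger, N., and Soudry, D. How do minimum-norm shallow denoisers look in function space? *NeurIPS*, 2023.
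- Zeno, C., Manor, H., Ongie, G., Weinberger, N., Michaeli, T., and Soudry, D. When diffusion models memorize: Inductive biases in probability flow of minimum-norm shallow neural nets. *ICML*, 2025.

## A. Proofs of the Lower Bounds

### A.1. Proof of Lemma 2.2

Absorb neurons with $w_q=0$ into $v_0$, and normalize the other weights. Using $[-t]_+=[t]_+-t$, arrange that $b_q\ge0$ and merge neurons that share a hyperplane. Drop those with $a_q=0$. These steps increase neither the width nor $\sum_q\|a_q\|\|w_q\|$.

At a point that lies only on the $q$-th hyperplane, the Jacobian of $h$ jumps by $a_qw_q^\top\ne0$. Thus $h$ determines the hyperplanes and the norms $\|a_q\|$. Every representation reduces to one with the same cost, so $\sum_q\|a_q\|=R(h)$.

A hyperplane that meets a training ball has such a point inside the ball, where $h$ is constant. This is impossible, which proves (2). All neurons now vanish on $B(0,\rho)$, and so does $h$. Hence the affine part is zero. Finally, both sides of (3) are affine in $y$ and agree on $B(x_i,\rho)$. ∎

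### A.2. Examples of Spread Data

If the Gram matrix $G$ has norm at most $\Lambda$, then $\sum_i(w^\top x_i)^2\le\Lambda$ for unit $w$, so the data are $(\Lambda,0)$-spread. This covers orthonormal data.

For obtuse data, write $G=\Delta-E$, where $\Delta$ is the diagonal of $G$ and $E$ has nonnegative entries. Since $|v|^\top G|v|\ge0$, we get $v^\top Gv\le v^\top\Delta v+|v|^\top E|v|\le2v^\top\Delta v$.

A standard Gaussian $d\times s$ matrix has norm greater than $\sqrt d+\sqrt s+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=2\sqrt{s\log n}$ and a union bound over subsets. Except with probability $\sum_{s\ge1}n^{-s}$, every matrix formed from $s$ data points has norm at most $1+3\sqrt{s\log n/d}$. If $s$ points satisfy $|w^\top x_i|>\tau\ge6\sqrt{\log n/d}$, then $\tau\sqrt s\le1+\tau\sqrt s/2$. Hence $s\le4/\tau^2$. ∎

### A.3. Conflicts

Fix an integer $m$ with $2\le m\le\min\{\sqrt\nu/60,\ \rho/(4\mu)\}$. For $t=2,\dots,m$, put

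$$\eta_t=\frac{m^{1/t-1/2}}{24\sqrt t},\qquad \tau_t=\max\{\mu,\rho\eta_t\}.$$

The weighted AM–GM inequality gives $m^{1/t-1/2}\le2/t+m^{-1/2}$. Hence $\sum_t\eta_t\le(4+2)/24$, and

$$\sum_{t=2}^m\tau_t\le\rho/2. \tag{5}$$

For a unit vector $w$, let $H_t=\{i:|w^\top x_i|>\tau_t\}$. A **conflict** of $w$ is a set $S\subseteq H_t$ with $|S|=t$, for some $2\le t\le m$. Define

$$\omega(S)=|S|\Big(1+\frac1\rho\sum_{i\in S}|w^\top x_i|\Big),\qquad W_w(I)=\sum_{\text{conflicts }S\subseteq I}\omega(S).$$

First, we show that only conflicts can disturb a virtual point.

**Lemma A.1.** Let $h$ be written as in Lemma 2.2, let $1\le|I|\le m$, and put $W(I)=\sum_q\|a_q\|W_{w_q}(I)$. On $\overline B(x_I,\rho/2)$, the map $h$ is $W(I)$-Lipschitz and satisfies $\|h-x_I\|\le\rho W(I)$.

*Proof.* Let $s_q=\#\{i\in I:q\in A_i\}$. Summing (3) over $I$ gives

$$h(y)-x_I=\sum_qa_qe_q(y),\qquad e_q(y)=[w_q^\top y-b_q]_+-s_q(w_q^\top y-b_q).$$

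Fix a neuron and omit its index. Sort the numbers $|w^\top x_i|$, $i\in I$, as $v_1\ge v_2\ge\cdots$. Let $t\ge2$ be the largest index with $v_t>\tau_t$, and put $t=1$ if there is none. Let $S\subseteq I$ index the $t$ largest values.

By (5), the remaining values sum to at most $\rho/2$. So the neuron is inactive at every $x_i$ with $i\in I\setminus S$, which gives $s\le t$. Also, on the ball,

$$|w^\top y-w^\top x_S|\le\rho. \tag{6}$$

If $t=1$ and $S=\{i\}$, then (2) and (6) show that $w^\top y-b$ is zero or has the sign of $w^\top x_i-b$. Hence $e=0$ on the ball.

If $t\ge2$, then $S$ is a conflict. The slopes of $e$ along $w$ are $-s$ and $1-s$, so its Lipschitz constant is at most $t\le\omega(S)$. Put $L=\rho+\sum_{i\in S}|w^\top x_i|$. If $s=0$, then $0\le e\le|w^\top y|\le L$. If $s\ge1$, some $i\in S$ has $0<w^\top x_i-b<w^\top x_i$, and (6) gives $|e|\le s|w^\top y-b|\le tL$. In both cases $|e|\le\rho\,\omega(S)$. Summing over neurons finishes the proof. ∎

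Next, we show that conflicts are rare.

**Lemma A.2.** If $I$ is a uniformly random $m$-subset of $[n]$, then $\mathbb E\,W_w(I)\le10^8m^2/\nu^2$ for every unit vector $w$.

*Proof.* Put $N_t=\Lambda/\tau_t^2$. Then $|H_t|\le N_t$, and

$$\sum_{i\in H_t}|w^\top x_i|\le\tau_tN_t+\int_{\tau_t}^\infty\frac{\Lambda}{\tau^2}\,d\tau=2\tau_tN_t\le\rho N_t.$$

The total weight of the conflicts of size $t$ is therefore at most

$$t\left(\frac{N_t^t}{t!}+N_t\frac{N_t^{t-1}}{(t-1)!}\right)=t(t+1)\frac{N_t^t}{t!}.$$

Each of them lies in $I$ with probability at most $(m/n)^t$. Let $\gamma=576\,\mathrm e\,m^2/\nu$, so that $\gamma\le\frac12$. Using $t!\ge(t/\mathrm e)^t$,

$$\frac{(mN_t/n)^t}{t!}\le\Big(\frac{\mathrm e\,m}{\nu\,t\,\eta_t^2}\Big)^t=\frac{\gamma^t}{m^2}.$$

Thus $\mathbb E\,W_w(I)\le m^{-2}\sum_{t\ge2}t(t+1)\gamma^t\le28\gamma^2/m^2\le10^8m^2/\nu^2$. ∎

### A.4. Proof of Theorem 4.3

Take $c=10^{-9}$ and $m=2k$. Since $\omega\ge1$, Lemma A.2 shows that a random $2k$-set contains on average at most $4\cdot10^8Kk^2/\nu^2\le k/2$ conflicts of $w_1,\dots,w_K$. By Markov's inequality, at least half of all $2k$-sets contain at most $k$ conflicts. Deleting one index from each conflict shows that every such set has a conflict-free subset of size $k$.

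A given $k$-set lies in $\binom{n-k}{k}$ sets of size $2k$. So the number of conflict-free $k$-sets is at least

$$\frac{\binom n{2k}}{2\binom{n-k}k}=\frac{\binom nk}{2\binom{2k}k}\ge4^{-k}\binom nk.$$

The reduction in Lemma 2.2 uses only the directions $\pm w_q$, and $w$ and $-w$ have the same conflicts. Lemma A.1 therefore applies to these sets with $W(I)=0$. ∎

### A.5. Proof of Theorem 4.4

Take $m=k$. Lemma A.2 gives $\mathbb E\,W(I)\le10^8R(h)k^2/\nu^2$. By Markov's inequality, $W(I)\le\delta$ outside the stated fraction of sets. For each remaining set, Lemmas A.1 and 3.1 give an attractor $y^*$ with the required basin, and $\|y^*-x_I\|=\|h(y^*)-x_I\|\le\delta\rho$. ∎

## B. Proofs of Results in Section 4.2

Here the data are orthonormal and $\rho\le1/32$. Write $y_j=x_j^\top y$ for $j<n$, and $z=x_n^\top y$.

### B.1. Suppressing Sums by Inhibition

Let

$$\phi(t)=\frac{[t-7/8]_+-[t-1+2\rho]_+}{1/8-2\rho}.$$

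This function rises from $0$ at $t=7/8$ to $1$ at $t=1-2\rho$. Its slope there lies in $(8,16]$, and $\phi(t)\le[t+2\rho]_+$ for all $t$.

For $k\ge2$, a **$k$-detector** is a convex Lipschitz function $D\ge0$ of $y_1,\dots,y_{n-1}$ with two properties:

- $D=0$ on all training balls.
- $D\ge4\rho$ whenever all $y_j\ge0$ and at least $k$ of them are at least $3/4$.

Given a detector, define

$$h_D(y)=\sum_{j<n}\phi(y_j-z)\,x_j+\big(\phi(z)+D(y)\big)x_n. \tag{7}$$

On a training ball, $y_j-z$ is within $\sqrt2\rho$ of its value at the center, so $h_D$ interpolates. Apart from $D$, it uses $2n$ neurons of total cost at most $32\sqrt2\,n\le46n$. Under the flow, components orthogonal to the data decay exponentially, and we ignore them.

**Lemma B.1.** If $D$ is a $k$-detector, then $h_D$ has at most $2(2n)^{k-1}$ attractors.

*Proof.* At a stationary point, $z=\phi(z)+D\ge0$ and $y_j=\phi(y_j-z)\ge0$. Any nonzero $y_j$ exceeds $7/8$ and satisfies $y_j\le y_j-z+2\rho$. If there is such a coordinate, then $D\le z\le2\rho$, so fewer than $k$ of the $y_j$ are nonzero.

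For $z\in[0,2\rho]$, the solutions of $t=\phi(t-z)$ are

$$0,\qquad 1,\qquad u(z)=\frac{z+7/8}{2\rho+7/8}.$$

There are at most $(2n)^{k-1}$ ways to assign one of these three branches to each $j$ with fewer than $k$ nonzero choices. Fix an assignment that is not all zero. It defines an affine path $y(z)$, whose stationary points are the zeros in $[0,2\rho]$ of the convex function $D(y(z))-z$. A convex function has at most two isolated zeros, and attractors are isolated stationary points.

If all $y_j=0$, then $D=0$ and $z\in\{0,u(0),1\}$. The middle value is unstable along the $z$-axis. So every assignment contributes at most two attractors. ∎

**Lemma B.2.** If $D$ is a $2$-detector, then the score flow of $h_D$ converges to a training point from almost every initialization. In particular, it has no spurious attractors.

*Proof.* By convexity, $D$ vanishes near each segment $[0,x_i]$. Since $0\le\phi\le1$ and $D\ge0$, every trajectory satisfies $\operatorname{dist}(y_j,[0,1])\to0$, and $z>-1/8$ from some time $r_0$ on.

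If $y_j\le3/4$ at some time after $r_0$, then $\dot y_j=-y_j$ from then on, and $y_j\to0$. Call $j$ a *survivor* otherwise. For every $j$,

$$\dot y_j\le\max\{2\rho-z,\ -y_j\}.$$

Hence there is no survivor if $\liminf z>2\rho$. Two survivors would give $\liminf D\ge4\rho$, and then $\liminf z\ge4\rho$, a contradiction. So there is at most one survivor, and eventually $D=0$.

From then on $\dot z=\phi(z)-z$, so $z$ tends to $0$, to $u=u(0)$, or to $1$. In the last two cases there is no survivor. In the first case, a survivor obeys $\dot y_j=\phi(y_j)-y_j+o(1)$. At late times it can cross any level other than $0,u,1$ in only one direction. Being bounded, it converges, and its limit must be $u$ or $1$. Every trajectory therefore converges to a training point or to some $ux_i$.

Since $7/8<u<1-2\rho$, the field is affine near $ux_i$. Its Jacobian there is triangular, with one positive eigenvalue $\phi'(u)-1$ and all other eigenvalues equal to $-1$. A trajectory that converges to $ux_i$ thus lies in a fixed hyperplane at all large integer times. Finite-time flow maps are bi-Lipschitz, so the corresponding initializations form a null set. ∎

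### B.2. Three Detectors

**A single neuron.** The function

$$D=4\rho\Big[\sum_{j<n}y_j-1-\rho\sqrt n\Big]_+ \tag{8}$$

is a $k$-detector for $k=\lceil\frac43(2+\rho\sqrt n)\rceil$.

**Pairs of blocks.** Split a set $P\subseteq[n-1]$ into $p=2+\lfloor33\rho^2|P|\rfloor$ blocks $Q_1,\dots,Q_p$, possibly empty, each of size at most $1/(32\rho^2)$. This is possible because $\lfloor1/(32\rho^2)\rfloor\ge1/(33\rho^2)$. Let

$$D_P=\sum_{a<b}\Big[\sum_{j\in Q_a\cup Q_b}y_j-\frac54\Big]_+.$$

Each weight vector has norm at most $1/(4\rho)$. So $D_P$ vanishes on the training balls, and it has width at most $p^2/2$ and cost at most $p^2/(8\rho)$.

Suppose that all $y_j\ge0$ and that $k$ marked coordinates in $P$ are at least $3/4$, where $2\le k\le p$. A pair of blocks that holds $t\ge2$ marked coordinates contributes at least $3t/4-5/4\ge t/8$.

Say that $s$ marked coordinates are alone in their blocks. Each of them lies in at least $s-1$ such pairs, and every other marked coordinate lies in $p-1\ge k-1$ such pairs. Thus

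$$D_P\ge\frac{s(s-1)+(k-s)(k-1)}8\ge\frac{3k^2/4-k}{8}\ge\frac{k^2}{32}.$$

Taking $P=[n-1]$, we find that for $2\le k\le p$,

$$D=\frac{128\rho}{k^2}D_{[n-1]} \tag{9}$$

is a $k$-detector of width at most $p^2/2$ and cost at most $16p^2/k^2$. Here $p\le2+33\rho^2n$.

**Blocks within groups.** Split $[n-1]$ into $g$ groups $P_1,\dots,P_g$, each of size at most $n/g+1$. Among any $g+1$ coordinates, two share a group. Hence

$$D=32\rho\sum_{a=1}^gD_{P_a} \tag{10}$$

is a $(g+1)$-detector. Its width is at most $\frac g2(3+33\rho^2n/g)^2\le9g+1089\rho^4n^2/g$.

### B.3. Proof of Theorem 4.5

*Lower bound.* In the representation of Lemma 2.2, the vectors $a_q$ span all the $x_i$, so $K\ge n$. By Cauchy–Schwarz and Bessel's inequality,

$$n=\sum_ix_i^\top h(x_i)\le\sum_q\sum_i|a_q^\top x_i|\,|w_q^\top x_i|\le R(h).$$

If there is no spurious attractor, Proposition 4.1 gives $K\ge\rho^4n(n-1)$. When $\nu=\rho^2n$ exceeds an absolute constant, Theorem 4.4 with $k=2$ and $\delta=\frac14$ gives $R(h)\ge c\nu^2$. For smaller $\nu$, the bound $R(h)\ge n$ suffices.

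*Upper bound.* Use (9) with $k=2$ and apply Lemma B.2. The width is at most $2n+p^2/2$ and the cost is at most $46n+4p^2$.

*Two hidden layers.* The function

$$D=16\rho\Big[\sum_{j<n}[y_j-\rho]_+-1\Big]_+$$

is a $2$-detector, so Lemma B.2 applies. The values of $\phi$ in (7) are nonnegative and pass unchanged through a second ReLU layer. The resulting network has $O(n)$ neurons and $O(n)$ nonzero weights, each of magnitude at most $16$. ∎

### B.4. Proof of Theorem 4.6

*Lower bounds.* Let $\kappa=\min\{\sqrt\nu,\nu^2/K\}$ for width and $\kappa=\nu/\sqrt R$ for cost. In both cases $\kappa\le\sqrt\nu\le\sqrt n/32$. Put $k=\lfloor c'\kappa\rfloor$ for a sufficiently small absolute constant $c'$.

If $k<2$, the $n+1$ training points give the required bound. Otherwise, apply Theorem 4.3, or Theorem 4.4 with $\delta=\frac14$ and exceptional fraction at most $\frac12$. Distinct sums are at distance at least $1$, so the number of attractors is at least

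$$4^{-k}\binom nk\ge\Big(\frac n{4k}\Big)^k\ge n^{k/2}.$$

*Upper bounds.* By Lemma B.1, it suffices to build a $k$-detector within the budget with $k=O(1+\kappa)$.

For width, (8) gives $k=O(1+\rho\sqrt n)$ with $2n+1$ neurons in total. Alternatively, use (10) with $g=\lceil2200\rho^4n^2/K\rceil\le n$. This gives $k=O(1+\rho^4n^2/K)$ with at most $11n+K/2\le K$ neurons.

For cost, use (9) with $k=\max\{2,\lceil6p/\sqrt R\rceil\}\le p$. Then $k=O(1+\rho^2n/\sqrt R)$, and the total cost is at most $46n+\frac49R\le R$. ∎

### B.5. The Role of the Central Point

Replace $x_0=0$ by a unit vector orthogonal to $x_1,\dots,x_n$, and write $y_0=x_0^\top y$. In (7), take $D=16\rho[-y_0-\frac14]_+$ and add the term

$$\Big(1-\sum_{j=1}^{n-1}\phi(y_j-z)-\phi(z)\Big)x_0.$$

This network interpolates the new data with width $2n+1$ and cost $O(n)$.

Consider a stationary point. As in Lemma B.1, a nonzero $y_j$ with $1\le j<n$ exceeds $7/8$ and forces $D\le2\rho$. Two such coordinates would give $y_0<-3/4$ and $D>8\rho$. So there is at most one, and then $y_0\ge0$ and $D=0$. The stationary points are therefore the training points and the points $ux_i+(1-u)x_0$. The latter are unstable, as in Lemma B.2.

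## C. Proofs of Results in Section 5

### C.1. Proof of Theorem 5.1

For a smooth map $G$, let

$$\|G\|_*=\sup_{\|v\|\le\sigma}\big(\|G(v)\|+\sigma\|\nabla G(v)\|_{\rm op}\big).$$

Write $\partial_j$ for the derivative along $x_j$, and put $f_i(v)=\bar h(x_i+v)-x_i$.

*Derivatives at the training points.* The maps $f_i$ are Gaussian convolutions of functions of linear growth, so they are entire. Gaussian integration by parts and Parseval's identity for the Hermite expansion of $h(x_i+\sigma\xi)-x_i$ give

$$\sum_{l\ge0}\frac{\sigma^{2l}}{l!}\|\nabla^lf_i(0)\|_{\rm HS}^2=\varepsilon_i^2 .$$

In particular, $\|\nabla^lf_i(0)\|_{\rm HS}\le\varepsilon_i\sqrt{l!}\,\sigma^{-l}$. For entire $G$, the Taylor series gives

$$\|G\|_*\le\sum_{l\ge0}(1+l)\frac{\sigma^l}{l!}\|\nabla^lG(0)\|_{\rm HS}.$$

By orthonormality, $\sum_j\|\nabla^l\partial_jG(0)\|^2_{\rm HS}\le\|\nabla^{l+1}G(0)\|_{\rm HS}^2$. The series $\sum_l(1+l)\sqrt{(l+2)!}/l!$ converges. Combining these facts with Cauchy–Schwarz, we obtain

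$$\|f_i\|_*\le C\varepsilon_i,\qquad \frac1n\sum_j\|\partial_jf_i\|_*\le\frac{C\varepsilon_i}{\sigma\sqrt n},\qquad \frac1{n^2}\sum_{i,j}\|\partial_i\partial_jf_0\|_*\le\frac{C\varepsilon_0}{\sigma^2n}. \tag{11}$$

*Extrapolation to a pair.* Let $G_{ij}(v)=\bar h(x_i+x_j+v)-x_i-x_j$. Apply the identity $F(1)-F(0)-F'(0)=\int_0^1(1-s)F''(s)\,ds$ in both variables of $(s,t)\mapsto\bar h(sx_i+tx_j+v)$. This gives

$$G_{ij}=(f_i+\partial_jf_i)+(f_j+\partial_if_j)-(f_0+\partial_if_0+\partial_jf_0+\partial_i\partial_jf_0)+E_{ij},$$

where

$$E_{ij}(v)=\int_0^1\!\!\int_0^1(1-s)(1-t)\,\partial_i^2\partial_j^2\bar h(sx_i+tx_j+v)\,ds\,dt.$$

Take any representation (1) with unit $w_q$, and let $\psi$ be the density of $\mathcal N(0,\sigma^2)$. Then

$$\partial_i^2\partial_j^2\bar h(y)=\sum_qa_q(w_q^\top x_i)^2(w_q^\top x_j)^2\,\psi''(w_q^\top y-b_q).$$

We have $|\psi''|+\sigma|\psi'''|\le C\sigma^{-3}$ and $\sum_{i,j}(w_q^\top x_i)^2(w_q^\top x_j)^2\le1$. Taking the infimum over representations gives $\sum_{i,j}\|E_{ij}\|_*\le CR(h)/\sigma^3$.

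*Conclusion.* By (11) and $\sigma\sqrt n\ge1$, the average of $\|G_{ij}\|_*$ over pairs is at most $C\big(\varepsilon+R(h)/(\sigma^3n^2)\big)$. Markov's inequality gives $\|G_{ij}\|_*\le\delta\sigma$ outside the stated fraction. For each remaining pair, apply Lemma 3.1 to $\bar h$ on $\overline B(x_i+x_j,\sigma)$. ∎

### C.2. Sharpness

Suppose that $\sigma\ge n^{-1/4}$ and $\rho=4\sigma\sqrt{\log n}\le1/32$. Take $h_D$ with the detector (9) and $k=2$. Its cost is $O(\sigma^4n^2\log^2n)$.

By (2) and (3),

$$\|h_D(x_i+\sigma\xi)-x_i\|\le\sum_q\|a_q\|\,\big[\sigma|w_q^\top\xi|-\rho\big]_+ .$$

For a standard normal $Z$ and $a\ge0$, we have $\mathbb E[|Z|-a]_+^2\le e^{-a^2/2}$. Hence $\varepsilon_i\le R(h_D)\,\sigma n^{-4}=O(\sigma n^{-2})$.

However, for all distinct $i,j<n$, Jensen's inequality gives

$$x_n^\top\bar h_D(x_i+x_j)\ge D(x_i+x_j)\ge4\rho>\sigma .$$

So this network has negligible training error, yet its mean output at each of these sums is farther than $\sigma$ from the sum. ∎
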